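\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Setup Costs That Guarantee a Reorder Point:\\ Discounted Brownian Inventory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discounted inventory model with Brownian demand and backlogging, in which an order of size $\xi$ costs $K(\xi)+k\xi$. The setup cost $K$ is lower semicontinuous, bounded away from zero, and sublinear at infinity. For a two-step $K$, Xu, Yao and Zhang proposed a generalized policy with one reorder point and a state-dependent order-up-to level. We determine all $K$ for which some policy of this form is optimal, at all initial levels, for every convex holding/backorder cost satisfying standard growth conditions. This happens if and only if $K(\xi)/(1-e^{-\lambda\xi})$ is a convex function of $\xi/(1-e^{-\lambda\xi})$, where $\lambda$ is an explicit function of the demand parameters and the discount rate. It is also equivalent to uniqueness of the best $(s,S)$ pair for every such holding/backorder cost. It follows that each setup cost has a critical discount rate, and that constants are the only nondecreasing setup costs in our class that guarantee a reorder point at all discount rates. We also find exactly how gradually the step of a two-step cost must be phased in to obtain the guarantee.
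\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider one item whose inventory level, when nothing is ordered, is
\[
X(t)=x-\mu t+\sigma B(t),
\]
where $\mu,\sigma>0$ and $B$ is a standard Brownian motion. A policy $\phi=\{(\tau_n,\xi_n):n\geqslant0\}$ adds $\xi_n$ units at time $\tau_n$, so the controlled level is $Z(t)=X(t)+\sum_{\tau_n\leqslant t}\xi_n$. Given a discount rate $\beta>0$, a convex holding/backorder cost $g$, a unit price $k\geqslant0$ and a quantity-dependent setup cost $K$, the cost of $\phi$ is
\begin{equation}\label{eq:DC}
\mathsf{DC}(x,\phi)=\mathbb{E}_x\Big[\int_0^\infty e^{-\beta t}g(Z(t))\dd t+\sum_{n}e^{-\beta\tau_n}\big(K(\xi_n)+k\xi_n\big)\Big].
\end{equation}

For constant $K$, an $(s,S)$ policy minimizes \eqref{eq:DC}. This is the Brownian counterpart of the theorem of \citet{Scarf}; see \citet{Sulem} and \citet{Benkherouf}. \citet{HSZ} obtain $(s,S)$ optimality for other discounted diffusion models under conditions on the costs. Under the average cost criterion the shape of $K$ hardly matters: $(s,S)$ policies remain optimal for very general ordering costs \citep{HYZ,WeiYao}. \citet{PereraSethi} survey this literature.

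With discounting, the way an initial backlog is cleared also counts. \citet{XYZ} studied a setup cost that jumps from $K_1$ to $K_2\in(K_1,2K_1]$ when the order exceeds $Q$. They found that the best $(s,S)$ policy can be improved by an $(s,\{S(x):x\leqslant s\})$ policy, which retains the reorder point $s$ but lets the order-up-to level depend on the current level $x$. At low initial levels they proved optimality of their policy under a sign condition, and only among policies that accumulate no local time at a certain level.

Related policies arise with concave ordering costs. They were introduced for periodic review by \citet{Porteus}, who restricted the demand distribution; see \citet{BCY} for general demand. For a deterministic model with several suppliers, \citet{BGa,BGb} determined when a generalized $(s,S)$ policy solves the quasi-variational inequality, and showed that a more complicated policy is needed otherwise. So it is known that the generalized structure can fail. We turn the problem around and treat the setup cost as the unknown. \emph{For which functions $K$ is an $(s,\{S(x):x\leqslant s\})$ policy optimal among all policies, whatever the convex cost $g$?}

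We answer this question for all lower semicontinuous $K$ with $\inf K>0$ and $K(\xi)/\xi\to0$. The cost $g$ ranges over the nonnegative, polynomially bounded convex functions with $g(x)+\beta kx\to\infty$ as $|x|\to\infty$. Let $\lambda>0$ solve $\frac12\sigma^2\lambda^2+\mu\lambda=\beta$. The necessary and sufficient condition is a convexity property (Definition \ref{def:regular}), which for smooth $K$ reads
\[
K(\xi)-\xi K'(\xi)+\frac{e^{\lambda\xi}-1-\lambda\xi}{\lambda^2}\,K''(\xi)\geqslant0\qquad\text{for all }\xi>0 .
\]
It allows setup costs that are neither monotone, convex nor concave. On the other hand, smoothness and concavity do not suffice: $K(\xi)=1+\sqrt\xi$ violates it at every discount rate, and $K(\xi)=2-e^{-\rho\xi}$ satisfies it exactly when $\lambda\leqslant\rho$. To our knowledge, no characterization of these setup costs was available.

For sufficiency, we write $K$ as an envelope of the functions $a\xi+b(1-e^{-\lambda\xi})$. The balance between setup cost and savings over one order cycle then forces enough curvature in the cost function to keep the order-up-to level from jumping. For necessity, we construct a path of holding costs along which the best order quantity must jump, and show that there is no reorder point just before the jump. Two classical tools are used: convexity with respect to a pair of functions \citep{KarlinStudden}, and the description of excessive functions by concavity after a change of variable \citep{DayanikKaratzas}, which \citet{Egami} applied to impulse control.

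Section \ref{sec:model} gives the assumptions and two preliminary lemmas, and Section \ref{sec:main} states the results. Section \ref{sec:LB} contains a lower bound theorem, and Section \ref{sec:proofs} the main proofs. Section \ref{sec:step} returns to the two-step cost, and Section \ref{sec:conclusion} concludes. The preliminary lemmas are proved in the Appendix.

\section{Model formulation and preliminaries}
\label{sec:model}

\subsection{Model formulation}

Let $B$ be a Brownian motion with respect to a filtration $\mathbb{F}$ satisfying the usual conditions. A policy is \emph{admissible} if $\tau_0\leqslant\tau_1\leqslant\cdots$ are stopping times tending to infinity, each $\xi_n\geqslant0$ is $\mathcal{F}_{\tau_n}$-measurable, and the quantity ordered by any fixed time is integrable. An order of size zero is free. We write $\mathcal{P}$ for the set of admissible policies. The following assumption is in force throughout.

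\begin{assumption}\label{ass:K}
The function $K:(0,\infty)\to(0,\infty)$ is lower semicontinuous, $\underline K:=\inf K>0$, and $K(\xi)/\xi\to0$ as $\xi\to\infty$.
\end{assumption}

The last condition says that the linear part of the ordering cost has been put into $k$. Neither monotonicity nor subadditivity is assumed.

Let $\mathcal{G}$ be the set of convex, polynomially bounded $g:\mathbb{R}\to[0,\infty)$ such that $g(x)+\beta kx\to\infty$ as $|x|\to\infty$. It contains every $g$ allowed by Assumption 1 of \citet{XYZ}.

\begin{definition}\label{def:policy}
A \emph{generalized policy} $(s,\{S(x):x\leqslant s\})$, where $S(x)>s$, places no order at levels above $s$ and raises any level $x\leqslant s$ to $S(x)$. It is \emph{optimal} if it minimizes $\mathsf{DC}(x,\cdot)$ over $\mathcal{P}$ for every $x\in\mathbb{R}$.
\end{definition}

\subsection{Preliminaries}

Put $\lambda=(\sqrt{\mu^2+2\beta\sigma^2}-\mu)/\sigma^2$ and $\lambda_1=(\sqrt{\mu^2+2\beta\sigma^2}+\mu)/\sigma^2$. Then
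\begin{equation}\label{eq:L}
\mathcal{L}f:=\frac{\sigma^2}{2}f''-\mu f'-\beta f=\frac{\sigma^2}{2}\Big(\frac{\mathrm d}{\mathrm dx}-\lambda_1\Big)(f'+\lambda f).
\end{equation}
The first time $T$ at which $X$ has fallen by $\xi$ satisfies $\mathbb{E}[e^{-\beta T}]=e^{-\lambda\xi}$.

We first remove the unit price. For $g\in\mathcal{G}$ let $h(x)=g(x)+\beta kx+C$, with $C$ chosen so that $h\geqslant0$. Since $\sum_ne^{-\beta\tau_n}\xi_n=\int_0^\infty\beta e^{-\beta t}(Z(t)-X(t))\dd t$, we have
\[
J(x,\phi):=\mathbb{E}_x\Big[\int_0^\infty e^{-\beta t}h(Z(t))\dd t+\sum_ne^{-\beta\tau_n}K(\xi_n)\Big]=\mathsf{DC}(x,\phi)+kx+\frac{C-k\mu}{\beta}.
\]
Hence we may minimize $J$. Define
\begin{equation}\label{eq:G}
G(x)=\frac2{\sigma^2}\int_0^\infty e^{-\lambda_1z}h(x+z)\dd z,\qquad u_0(x)=\int_0^\infty e^{-\lambda z}G(x-z)\dd z .
\end{equation}
Both functions are convex and polynomially bounded, and $u_0$ grows at least linearly in both directions. They satisfy $G'=\lambda_1G-2h/\sigma^2$ and $u_0'+\lambda u_0=G$. Thus $u_0\in C^2$ and $\mathcal{L}u_0+h=0$, so $u_0$ is the cost of never ordering.

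For $s<S$ let
\begin{equation}\label{eq:A}
A(s,S)=\frac{u_0(s)-u_0(S)-K(S-s)}{e^{-\lambda s}-e^{-\lambda S}} .
\end{equation}
Let $\phi$ be a generalized policy. By the strong Markov property, $J(x,\phi)-u_0(x)$ is a multiple of $e^{-\lambda x}$ on $[s,\infty)$. The order placed at $s$ determines the multiple, and we obtain
\begin{equation}\label{eq:cost}
J(x,\phi)=\begin{cases}u_0(x)-A(s,S(s))e^{-\lambda x},&x\geqslant s,\\ K(S(x)-x)+J(S(x),\phi),&x\leqslant s.\end{cases}
\end{equation}
A maximizer of $A$ is called a \emph{best pair}. It gives the cheapest $(s,S)$ policy at high initial levels. Write
\[
A^*=\sup_{s<S}A(s,S),\qquad u(x)=u_0(x)-A^*e^{-\lambda x}.
\]
The reduction to $A$, and the shape of $u'$ in the next lemma, parallel Section 2.2 of \citet{XYZ}.

\begin{lemma}\label{lem:u}
Let $g\in\mathcal{G}$.

$(a)$ For each $\delta>0$, the set $\{A\geqslant\delta\}$ is a compact subset of $\{s<S\}$. Moreover $0<A^*<\infty$, best pairs exist, and
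\begin{equation}\label{eq:uM}
u(x)\leqslant K(y-x)+u(y)\qquad\text{for }x<y,
\end{equation}
with equality exactly when $(x,y)$ is a best pair.

$(b)$ We have $u''+\lambda u'=G'$, and $e^{\lambda x}u''(x)$ is nondecreasing. There is an $x^*$ such that $u''<0$ on $(-\infty,x^*)$ and $u''>0$ on $(x^*,\infty)$. Every best pair satisfies $u'(s)=u'(S)$ and $s<x^*<S$.
\end{lemma}

We now introduce the condition on $K$. Suppose that $\xi$ units are ordered now, and again whenever net demand has used up the last order. The expected discounted quantity and the expected discounted setup cost are
\[
q(\xi)=\frac{\xi}{1-e^{-\lambda\xi}}\qquad\text{and}\qquad\Phi(q(\xi))=\frac{K(\xi)}{1-e^{-\lambda\xi}} .
\]
Since $q$ maps $(0,\infty)$ onto $(1/\lambda,\infty)$ with $q'>0$, the second formula defines a function $\Phi$.

\begin{definition}\label{def:regular}
The setup cost $K$ is \emph{$\lambda$-regular} if $\Phi$ is convex on $(1/\lambda,\infty)$.
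\end{definition}

A \emph{support} of $K$ at $\xi$ is a function $\ell(\eta)=a\eta+b(1-e^{-\lambda\eta})$ with $\ell\leqslant K$ on $(0,\infty)$ and $\ell(\xi)=K(\xi)$. We also write
\[
\theta(z)=\frac{e^{\lambda z}-1-\lambda z}{\lambda^2}=\sum_{j\geqslant2}\frac{\lambda^{j-2}z^j}{j!}.
\]

\begin{lemma}\label{lem:K}
$(a)$ $K$ is $\lambda$-regular if and only if it is locally a difference of convex functions and
\begin{equation}\label{eq:ode}
\theta K''+K-\xi K'\geqslant0\qquad\text{as a measure on }(0,\infty).
\end{equation}

In the remaining parts, let $K$ be $\lambda$-regular.

$(b)$ $K(\xi)/\xi$ is nonincreasing. Hence $K$ is subadditive and $K'(\xi+)\leqslant K(\xi)/\xi$. The limit $K(\infty)$ exists and is finite, and $K(\xi)\geqslant K(\infty)(1-e^{-\lambda\xi})$.

$(c)$ We have $K'(\xi-)\leqslant K'(\xi+)$, and each number in $[K'(\xi-),K'(\xi+)]$ equals $\ell'(\xi)$ for some support $\ell$ at $\xi$. Every support has $b>0$. If $(a,b)$ and $(a^*,b^*)$ are the coefficients of supports at $\xi$ and at $\xi^*<\xi$, then $a\geqslant a^*$ and $b\leqslant b^*$.
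\end{lemma}

\section{Main results}
\label{sec:main}

The first theorem is the characterization. It is proved in Sections \ref{sec:suff} and \ref{sec:nec}.

\begin{theorem}\label{thm:main}
Fix $\mu,\sigma,\beta>0$ and $k\geqslant0$, and let $K$ satisfy Assumption \ref{ass:K}. The following are equivalent.
\begin{itemize}
\item[$(i)$] For every $g\in\mathcal{G}$, some generalized policy is optimal.
\item[$(ii)$] For every $g\in\mathcal{G}$, the best pair is unique.
\item[$(iii)$] $K$ is $\lambda$-regular.
\end{itemize}
If $(iii)$ fails, there are $\alpha,p>0$ and a nonempty open interval of values of $c$ for which
\begin{equation}\label{eq:test}
g(x)=\alpha(x-c)^2+p\,(x^-)^3,\qquad x^-=\max\{-x,0\},
\end{equation}
admits no optimal generalized policy.
\end{theorem}

The functions \eqref{eq:test} are strictly convex and $C^2$. After a translation and the subtraction of a constant, they satisfy all the conditions that \citet{XYZ} impose on $g$. The failure is therefore not caused by the generality of $\mathcal{G}$.

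In the regular case, the optimal policy is obtained from two deterministic optimizations.

\begin{theorem}\label{thm:policy}
Let $K$ be $\lambda$-regular, let $g\in\mathcal{G}$, and let $(s,S)$ be the best pair. For each $x\leqslant s$, the function $y\mapsto K(y-x)+u(y)$ has a unique minimizer $S^*(x)$ on $(s,\infty)$, and the policy $(s,\{S^*(x):x\leqslant s\})$ is optimal. The function $S^*$ is continuous, $S^*(s)=S$, and the order quantity $S^*(x)-x$ is nonincreasing in $x$.
\end{theorem}

For fixed $\mu$ and $\sigma$, the number $\lambda$ increases from $0$ to $\infty$ with $\beta$. The next theorem thus assigns a critical discount rate to each setup cost. Its part $(a)$ is a converse to the classical result for constant setup costs.

\begin{theorem}\label{thm:critical}
For each $K$ satisfying Assumption \ref{ass:K} there is a $\lambda^*\in[0,\infty]$ such that, for $\lambda>0$, $K$ is $\lambda$-regular if and only if $\lambda\leqslant\lambda^*$.

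$(a)$ $\lambda^*=\infty$ if and only if $K$ is convex on $(0,\infty)$. If $K$ is nondecreasing, in particular if it is concave, this happens only when $K$ is constant.

$(b)$ $\lambda^*=0$ if $K$ is discontinuous on $(0,\infty)$, or has a corner with $K'(\xi-)>K'(\xi+)$, or is unbounded on $[1,\infty)$.

$(c)$ If $K(\xi)=K_2-(K_2-K_1)e^{-\rho\xi}$ with $0<K_1<K_2$ and $\rho>0$, then $\lambda^*=\rho$.
\end{theorem}

Part $(b)$ covers step costs, a fixed fee combined with incremental quantity discounts, and the costs $K_0+\xi^\gamma$ with $K_0>0$ and $0<\gamma<1$.

\section{Lower bound theorem}
\label{sec:LB}

The lower bound theorem of \citet{XYZ} applies to piecewise $C^2$ functions. Our cost function need not be of this kind, so we give a version with a measure as second derivative. It rests on the same local time formula as theirs.

\begin{proposition}\label{prop:LB}
Let $g\in\mathcal{G}$, and let $f:\mathbb{R}\to\mathbb{R}$ be a difference of convex functions such that
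\begin{itemize}
\item[$(a)$] $\nu:=\mathcal{L}f+h$ is a nonnegative measure;
\item[$(b)$] $f(x)\leqslant K(y-x)+f(y)$ for all $x<y$;
\item[$(c)$] $f$ is bounded above on $(-\infty,0]$, and $f-u_0$ is bounded above on $[0,\infty)$.
\end{itemize}
Then $f(x)\leqslant J(x,\phi)$ for all $x\in\mathbb{R}$ and $\phi\in\mathcal{P}$.
\end{proposition}

\begin{proof}
We may assume $J(x,\phi)<\infty$. Apply the Meyer--It\^o formula and the occupation density formula \citep[Chapter IV, Theorem 70 and Corollary 1]{Protter}. With $L^z_t$ the local time of $Z$, they give
\begin{align*}
f(Z(t))=f(x)&+\int_0^t(\beta f-h)(Z(r))\dd r+\frac1{\sigma^2}\int_{\mathbb R}L^z_t\,\nu(\mathrm dz)\\
&+\sigma\int_0^tf'(Z(r))\dd B(r)+\sum_{0\leqslant r\leqslant t}\big(f(Z(r))-f(Z(r-))\big).
\end{align*}
The local time term is nondecreasing in $t$. Integrating by parts and applying $(b)$ to each order, we get
\begin{equation}\label{eq:ito}
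e^{-\beta t}f(Z(t))+\int_0^te^{-\beta r}h(Z(r))\dd r+\sum_{\tau_n\leqslant t}e^{-\beta\tau_n}K(\xi_n)\geqslant f(x)+M(t),
\end{equation}
where $M$ is a continuous local martingale with $M(0)=0$.

Let $\tilde h(z)=\inf_{y\geqslant z}h(y)$, and define $\tilde u$ from $\tilde h$ as $u_0$ is defined from $h$. Then $0\leqslant\tilde h\leqslant h$, the function $\tilde h$ is nondecreasing, and $h-\tilde h$ is nonincreasing. Thus $u_0-\tilde u$ is nonincreasing, and $(c)$ gives $f\leqslant C_1+\tilde u$ for a constant $C_1$. Orders only raise the level. So for each bounded stopping time $T$, the strong Markov property of $B$ yields
\[
\mathbb{E}_x\big[e^{-\beta T}\tilde u(Z(T))\big]\leqslant\mathbb{E}_x\int_T^\infty e^{-\beta t}h(Z(t))\dd t .
\]
Take expectations in \eqref{eq:ito} at bounded stopping times $T_j\uparrow\infty$ that localize $M$. We obtain
\[
f(x)\leqslant J(x,\phi)+C_1\mathbb{E}_x[e^{-\beta T_j}]+\mathbb{E}_x\int_{T_j}^\infty e^{-\beta t}h(Z(t))\dd t .
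\]
The last two terms tend to zero by dominated convergence.
\end{proof}

\section{Proof of main results}
\label{sec:proofs}

\subsection{The optimality of a generalized policy when $K$ is $\lambda$-regular}
\label{sec:suff}

Here we prove Theorem \ref{thm:policy} and show that $(iii)$ implies $(i)$ and $(ii)$. Let $K$ be $\lambda$-regular and $g\in\mathcal{G}$. Fix any best pair $(s,S)$, and put $\xi^*=S-s$. We start with an estimate that converts an area into a bound on curvature.

\begin{lemma}\label{lem:area}
Let $y_0<x^*<y$ satisfy $u'(y_0)=u'(y)$. Put $\gamma_0=-u''(y_0)>0$ and $\gamma=u''(y)>0$. Then
\[
\int_{y_0}^y\big(u'(y)-u'(z)\big)\dd z<\frac{\gamma_0\gamma}{\gamma_0+\gamma}\,\theta(y-y_0).
\]
\end{lemma}

\begin{proof}
Since $e^{\lambda z}u''(z)$ is nondecreasing, $-\gamma_0\leqslant u''(z)\leqslant\gamma e^{\lambda(y-z)}$ on $[y_0,y]$. The integrand is therefore at most $\gamma_0(z-y_0)$, and also at most $\gamma\theta'(y-z)$. Let $\Delta=y-y_0$ and $t=\gamma/(\gamma_0+\gamma)$. Use the first bound up to $y_0+t\Delta$ and the second afterwards. The integral is at most
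\[
\tfrac12\gamma_0t^2\Delta^2+\gamma\,\theta((1-t)\Delta)<\big(\gamma_0t^2+\gamma(1-t)^2\big)\theta(\Delta)=\frac{\gamma_0\gamma}{\gamma_0+\gamma}\,\theta(\Delta),
\]
because $\theta(z)/z^2$ increases strictly from $1/2$ on $(0,\infty)$.
\end{proof}

For $x\leqslant s$ define
\begin{equation}\label{eq:psi}
\psi(x)=\min_{y\geqslant x^*}\{K(y-x)+u(y)\}.
\end{equation}
Since $K$ is continuous and positive and $u(y)\to\infty$ as $y\to\infty$, minimizers exist, they are locally bounded in $x$, and $\psi$ is continuous. By Lemma \ref{lem:u}, $\psi\geqslant u$ and $\psi(s)=u(s)$. A minimizer $y$ at $x=s$ forms a best pair with $s$. It therefore satisfies $u'(y)=u'(S)$, so $y=S$.

\begin{lemma}\label{lem:key}
Let $y$ be a minimizer in \eqref{eq:psi} at $x\leqslant s$, and let $\xi=y-x$.

$(a)$ If $\hat x+\hat\xi$ is a minimizer at $\hat x\in(x,s]$, then $\xi\geqslant\hat\xi$. Moreover $\xi\geqslant\xi^*$, $y>x^*$, and there is a support $\ell$ of $K$ at $\xi$ with $\ell'(\xi)=-u'(y)$.

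$(b)$ Put $r=\ell'(\xi)$, $m=-\ell''(\xi)>0$ and $H=u''(y)-m$. Then
\begin{equation}\label{eq:key}
H>0\qquad\text{and}\qquad\lambda r+m+\frac{m^2}{H}<-G'(x).
\end{equation}

$(c)$ $K(z-x)+u(z)>\psi(x)$ for every $z>s$ other than $y$.
\end{lemma}

\begin{proof}
$(a)$ Suppose that $\xi<\hat\xi$. The two minimizing properties give
\[
u(x+\xi)-u(x+\hat\xi)\leqslant K(\hat\xi)-K(\xi)\leqslant u(\hat x+\xi)-u(\hat x+\hat\xi).
\]
All four arguments of $u$ lie in $[x^*,\infty)$, so this contradicts the strict convexity of $u$ there. Hence $\xi\geqslant\hat\xi$, and in particular $\xi\geqslant\xi^*$. By Lemma \ref{lem:K}$(b)$,
\[
K'(\xi+)\leqslant\frac{K(\xi^*)}{\xi^*}=\frac{u(s)-u(S)}{S-s}<-u'(x^*).
\]
This excludes $y=x^*$. The minimizer is therefore interior, so $K'(\xi-)\leqslant-u'(y)\leqslant K'(\xi+)$. Lemma \ref{lem:K}$(c)$ provides $\ell$.

$(b)$ Let $(a,b)$ be the coefficients of $\ell$. Then
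\begin{equation}\label{eq:ident}
m=\lambda^2be^{-\lambda\xi},\qquad\lambda r=\lambda a+m,\qquad H=G'(y)+\lambda a,
\end{equation}
where the last identity uses $u''+\lambda u'=G'$.

\noindent\textsf{Case 1: $y\leqslant S$.} There is a $y_0\in[s,x^*)$ with $u'(y_0)=u'(y)=-r$. The function $u'(y)-u'$ is nonpositive outside $[y_0,y]\subseteq[s,S]$. Hence
\begin{align*}
\int_{y_0}^y\big(u'(y)-u'(z)\big)\dd z&\geqslant\int_s^S\big(u'(y)-u'(z)\big)\dd z=K(\xi^*)-r\xi^*\\
&\geqslant\ell(\xi^*)-\ell'(\xi)\xi^*=m\int_0^{\xi^*}\theta'(\xi-\eta)\dd\eta\\
&\geqslant m\,\theta(\xi^*)\geqslant m\,\theta(y-y_0).
\end{align*}
Lemma \ref{lem:area} now gives $1/m>1/\gamma_0+1/\gamma$. Thus $H=\gamma-m>0$ and $\gamma_0>m\gamma/(\gamma-m)=m+m^2/H$. Since $G$ is convex and $x\leqslant y_0$,
\[
-G'(x)\geqslant-G'(y_0)=\gamma_0+\lambda r,
\]
and \eqref{eq:key} follows.

\noindent\textsf{Case 2: $y>S$.} Case 1 applies to the minimizer $S$ at level $s$. Denote the corresponding quantities by $a^*,b^*,r^*,m^*,H^*$. We have $r<r^*$ because $y>S>x^*$. Since $\xi>\xi^*$, Lemma \ref{lem:K}$(c)$ gives $a\geqslant a^*$ and $b\leqslant b^*$. By \eqref{eq:ident}, $m\leqslant m^*$ and $H\geqslant H^*>0$. Therefore
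\[
\lambda r+m+\frac{m^2}H\leqslant\lambda r^*+m^*+\frac{(m^*)^2}{H^*}<-G'(s)\leqslant-G'(x).
\]

$(c)$ Let $w(z)=\ell(z-x)+u(z)$ for $z\in\mathbb{R}$. The function $e^{\lambda z}w''(z)$ differs from $e^{\lambda z}u''(z)$ by a constant, so it is nondecreasing. Equivalently, $w'$ is a convex function of $e^{-\lambda z}$. Also $w'(y)=0$ and $w''(y)=H>0$. Hence there is a $z_0\in[-\infty,y)$ such that $w'<0$ on $(z_0,y)$ and $w'>0$ on $(-\infty,z_0)\cup(y,\infty)$.

Since $\ell$ is concave and $\ell(0)=0$,
\[
w(s)-w(S)=K(\xi^*)-\big(\ell(S-x)-\ell(s-x)\big)\geqslant K(\xi^*)-\ell(\xi^*)\geqslant0 .
\]
So $S>z_0$, and $w(s)\geqslant w(S)\geqslant w(y)$. Now let $z>s$ and $z\neq y$. If $z\geqslant z_0$, then $w(z)>w(y)$. If $z<z_0$, then $w(z)>w(s)\geqslant w(y)$. In both cases $K(z-x)+u(z)\geqslant w(z)>w(y)=\psi(x)$.
\end{proof}

By Lemma \ref{lem:key}, the minimizer $S^*(x)$ in \eqref{eq:psi} is unique, it is also the unique minimizer on $(s,\infty)$, and $S^*(x)-x$ is nonincreasing. Uniqueness and local boundedness imply that $S^*$ is continuous. By \eqref{eq:cost}, the cost $J$ of the policy $(s,\{S^*(x):x\leqslant s\})$ is
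\[
V(x)=\begin{cases}u(x),&x\geqslant s,\\ \psi(x),&x\leqslant s.\end{cases}
\]

\begin{lemma}\label{lem:convex}
We have $V(x)-u(x)=\chi(e^{-\lambda x})$, where $\chi$ is convex on $(0,\infty)$, zero on $(0,e^{-\lambda s}]$, and positive on $(e^{-\lambda s},\infty)$.
\end{lemma}

\begin{proof}
The formula defines a continuous $\chi\geqslant0$ that vanishes on $(0,e^{-\lambda s}]$. Fix $x<s$, and take $y,\ell,r,m,H$ from Lemma \ref{lem:key}. Since $H>0$, there is an open interval $I\ni y$ on which $z\mapsto\ell(z-\hat x)+u(z)$ is strictly convex for all $\hat x$ near $x$. By the implicit function theorem, its minimizer $z(\hat x)\in I$ exists and is $C^1$ for $\hat x$ near $x$, with $z(x)=y$ and $z'(x)=-m/H$.

Let $\psi_\ell(\hat x)$ be the minimum value. Then $\psi_\ell'(\hat x)=-\ell'(z(\hat x)-\hat x)$. So $\psi_\ell$ is $C^2$, and
\[
\psi_\ell(x)=\psi(x),\qquad\psi_\ell'(x)=-r,\qquad\psi_\ell''(x)=-m-m^2/H .
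\]
For $\hat x$ near $x$ we have $S^*(\hat x)\in I$, and $K\geqslant\ell$ gives $\psi(\hat x)\geqslant\psi_\ell(\hat x)$. By \eqref{eq:key},
\[
(\psi_\ell-u)''(x)+\lambda(\psi_\ell-u)'(x)=-m-m^2/H-\lambda r-G'(x)>0 .
\]
The left side is $\lambda^2t^2$ times the second derivative of $\psi_\ell-u$ in the variable $t=e^{-\lambda x}$.

Thus, at each $t>e^{-\lambda s}$, $\chi$ is touched from below by a $C^2$ function with positive second derivative. Consequently $\chi$ minus an affine function has no local maximum in $(e^{-\lambda s},\infty)$. Applied to chords, this shows that $\chi$ is strictly convex on $[e^{-\lambda s},\infty)$. It is nonnegative and vanishes at the left endpoint, so it is strictly increasing there, and its extension by zero is convex.
\end{proof}

We now check the conditions of Proposition \ref{prop:LB} for $V$. By Lemma \ref{lem:convex}, $d=V-u$ is a convex function of $x$, and $d''+\lambda d'$ is a nonnegative measure. So $d'+\lambda d$ is nondecreasing. It vanishes on $(s,\infty)$, and is therefore nonpositive. From \eqref{eq:L},
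\[
\mathcal{L}V+h=\mathcal{L}d=\frac{\sigma^2}2\big((d'+\lambda d)'-\lambda_1(d'+\lambda d)\big)\geqslant0,
\]
which is condition $(a)$.

Condition $(b)$ follows from \eqref{eq:uM} if $s\leqslant x<y$, and from Lemma \ref{lem:key}$(c)$ if $x<s<y$. If $x<y\leqslant s$, subadditivity gives
\[
V(x)\leqslant K(S^*(y)-x)+u(S^*(y))\leqslant K(y-x)+V(y).
\]
Finally, $V\leqslant u_0$ on $[s,\infty)$ and $V\leqslant u(S)+\sup_{\xi\geqslant\xi^*}K(\xi)<\infty$ on $(-\infty,s]$, which gives condition $(c)$. The policy $(s,\{S^*(x):x\leqslant s\})$ is therefore optimal.

It remains to prove uniqueness. Let $(\tilde s,\tilde S)$ also be a best pair. Since $(s,S)$ was arbitrary, we may assume $\tilde s\leqslant s$. As $\tilde S>x^*$, we have $\psi(\tilde s)=u(\tilde s)$. Lemma \ref{lem:convex} forces $\tilde s=s$, and then $\tilde S=S$. \qed

\subsection{The loss of the reorder point when $K$ is not $\lambda$-regular}
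\label{sec:nec}

Suppose that $\Phi$ is not convex. We show that $(i)$ and $(ii)$ both fail within the family \eqref{eq:test}. This completes the proof of Theorem \ref{thm:main}.

\medskip\noindent\textsf{Step 1: a problem in one variable that skips an order quantity.}
Choose $\zeta_1<\zeta<\zeta_2$ such that $\Phi(q(\zeta))$ lies strictly above the chord of $\Phi$ between $q(\zeta_1)$ and $q(\zeta_2)$. For $\varepsilon>0$ and $\kappa\in\mathbb{R}$ put
\[
R_\kappa(\xi)=\frac{K(\xi)+\varepsilon\xi^2}{1-e^{-\lambda\xi}}-\kappa q(\xi),\qquad\kappa_+=\min_{\xi>0}\Big\{\frac{K(\xi)}\xi+\varepsilon\xi\Big\}>0 .
\]
Then $\min R_{\kappa_+}=0$, and $R_\kappa\geqslant0$ for $\kappa\leqslant\kappa_+$. By Assumption \ref{ass:K}, $\kappa_+\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $\kappa_+\zeta<\underline K$ and that the strict chord inequality persists when $K(\xi)$ is replaced by $K(\xi)+\varepsilon\xi^2$. Then fix $\kappa_-<0$ with $|\kappa_-|(q(\zeta)-q(\zeta_1))>R_0(\zeta_1)$. These choices have three consequences:
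\begin{itemize}
\item $R_\kappa(\zeta)>\min\{R_\kappa(\zeta_1),R_\kappa(\zeta_2)\}$ for every $\kappa$;
\item $R_{\kappa_+}(\xi)>0$ for $\xi\leqslant\zeta$;
\item $R_{\kappa_-}(\xi)>|\kappa_-|q(\zeta)>R_{\kappa_-}(\zeta_1)$ for $\xi\geqslant\zeta$.
\end{itemize}
Hence $\xi$ does not minimize $R_\kappa$ when $(\kappa,\xi)$ belongs to
\[
F=\big([\kappa_-,\kappa_+]\times\{\zeta\}\big)\cup\big(\{\kappa_+\}\times(0,\zeta]\big)\cup\big(\{\kappa_-\}\times[\zeta,\infty)\big).
\]
This set is closed in $[\kappa_-,\kappa_+]\times(0,\infty)$.

\medskip\noindent\textsf{Step 2: holding costs whose best pairs skip the same quantity.}
Take $g$ as in \eqref{eq:test}, with
\[
\alpha=\beta\varepsilon,\qquad c=\frac{\kappa+k}{2\varepsilon}-\frac\mu\beta .
\]
Up to an additive constant, which plays no role, $u_0(x)=\varepsilon x^2-\kappa x+pU(x)$. Here $G_U$ and $U$ denote the two functions \eqref{eq:G} formed from $(x^-)^3$ in place of $h$. We have $U(0)>0$, and $G_U$ is positive on $(-\infty,0)$ and zero elsewhere. From $U'+\lambda U=G_U$ we get
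\[
\omega(x):=U(0)e^{-\lambda x}-U(x)=\int_x^0e^{\lambda(z-x)}G_U(z)\dd z .
\]
So $\omega$ vanishes on $[0,\infty)$ and is strictly decreasing on $(-\infty,0]$.

Write $A_{\kappa,p}$ for the function \eqref{eq:A}. A pair $(s,s+\xi)$ is best exactly when it minimizes
\[
\Pi_{\kappa,p}(s,\xi):=pU(0)-A_{\kappa,p}(s,s+\xi)=e^{\lambda s}\Big[R_\kappa(\xi)+2\varepsilon sq(\xi)+p\,\frac{\omega(s)-\omega(s+\xi)}{1-e^{-\lambda\xi}}\Big].
\]
This expression is nondecreasing in $p$ and decreasing in $\kappa$, and $\Pi_{\kappa,p}(0,\cdot)=R_\kappa$. Fix $p_0$ with $\delta:=p_0U(0)-R_{\kappa_-}(\zeta)>0$. For $p\geqslant p_0$ and $\kappa\in[\kappa_-,\kappa_+]$, each minimizer of $\Pi_{\kappa,p}$ satisfies
\[
\Pi_{\kappa_+,p_0}(s,\xi)\leqslant\Pi_{\kappa,p}(s,\xi)\leqslant R_{\kappa}(\zeta)\leqslant R_{\kappa_-}(\zeta).
\]
All these best pairs therefore lie in the single set $\{A_{\kappa_+,p_0}\geqslant\delta\}$, which is compact by Lemma \ref{lem:u}.

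We claim that, for $p$ large enough,
\begin{equation}\label{eq:skip}
(\kappa,S-s)\notin F\quad\text{whenever $\kappa\in[\kappa_-,\kappa_+]$ and $(s,S)$ maximizes $A_{\kappa,p}$.}
\end{equation}
Otherwise there are $p_n\to\infty$ and minimizers $(s_n,\eta_n)$ of $\Pi_{\kappa_n,p_n}$ with $(\kappa_n,s_n,\eta_n)\to(\kappa,s,\eta)$ and $(\kappa,\eta)\in F$. For every $\xi>0$ we have $\Pi_{\kappa_n,p_n}(s_n,\eta_n)\leqslant R_{\kappa_n}(\xi)$. If $s<0$, the left side would tend to infinity, so $s\geqslant0$. Drop the nonnegative term containing $p_n$ and use lower semicontinuity. Since $R_\kappa\geqslant0$, we obtain
\[
R_\kappa(\eta)\leqslant e^{\lambda s}\big[R_\kappa(\eta)+2\varepsilon sq(\eta)\big]\leqslant R_\kappa(\xi)\qquad\text{for all }\xi>0 .
\]
This contradicts Step 1.

\medskip\noindent\textsf{Step 3: failure of $(ii)$.}
Fix $p\geqslant p_0$ satisfying \eqref{eq:skip}, and omit it from the notation. The function $A_\kappa(s,S)$ is jointly upper semicontinuous, and affine in $\kappa$. Its maximum $A^*_\kappa$ is finite and convex in $\kappa\in\mathbb{R}$, hence continuous. So the triples $(\kappa,s,S)$ with $\kappa\in[\kappa_-,\kappa_+]$ and $(s,S)$ a best pair form a compact set.

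Let $\kappa_0$ be the smallest $\kappa\in[\kappa_-,\kappa_+]$ that has a best pair with order quantity at least $\zeta$, and let $(\tilde s,\tilde S)$ be such a pair at $\kappa_0$. By \eqref{eq:skip}, $\kappa_0$ exists, $\kappa_0>\kappa_-$, and $\tilde S-\tilde s>\zeta$. Any limit point $(s,S)$ of best pairs as $\kappa\uparrow\kappa_0$ is a best pair at $\kappa_0$. It has $S-s\leqslant\zeta$, and thus $S-s<\zeta$ by \eqref{eq:skip}. There are therefore two best pairs at $\kappa_0$.

\medskip\noindent\textsf{Step 4: failure of $(i)$.}
We show that no generalized policy is optimal when $\kappa<\kappa_0$ is close enough to $\kappa_0$. Suppose instead that $(s_n,\{S_n(x):x\leqslant s_n\})$ is optimal for $\kappa_n$, where $\kappa_n<\kappa_0$ and $\kappa_n\to\kappa_0$. Comparing costs at a high initial level in \eqref{eq:cost} shows that $(s_n,S_n(s_n))$ is a best pair. Along a subsequence it converges to a pair $(s,S)$ as in Step 3.

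Let $u$ and $u_n$ correspond to $\kappa_0$ and $\kappa_n$. Then $u_n\to u$ locally uniformly, and $u_n(y)\to\infty$ as $y\to\infty$, uniformly in $n$. By Lemma \ref{lem:u}$(b)$, the two best pairs at $\kappa_0$ are nested:
\[
\tilde s<s<x^*<S<\tilde S .
\]
The function $u'(x)-u'(x+\zeta)$ is positive at $\tilde s$ and negative at $s$, so it vanishes at some $x_0\in(\tilde s,s)$. Since $u'$ takes each value at most twice, a best pair $(x_0,y)$ at $\kappa_0$ would have $y=x_0+\zeta$. By \eqref{eq:skip}, no such pair exists.

For large $n$ we have $x_0<s_n$, so the $n$th policy orders from $x_0$ up to $y_n=S_n(x_0)>s_n$. It must cost no more than the $(\tilde s,\tilde S)$ policy, which waits at $x_0$. By \eqref{eq:cost},
\[
K(y_n-x_0)+u_n(y_n)\leqslant u_n(x_0)+\big(A^*_{\kappa_n}-A_{\kappa_n}(\tilde s,\tilde S)\big)e^{-\lambda x_0}.
\]
The right side tends to $u(x_0)$. Hence $(y_n)$ is bounded, and a subsequence converges to some $y\geqslant s>x_0$. Lower semicontinuity gives $K(y-x_0)+u(y)\leqslant u(x_0)$. By Lemma \ref{lem:u}$(a)$, $(x_0,y)$ is a best pair at $\kappa_0$, which is a contradiction. \qed

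\subsection{Proof of Theorem \ref{thm:critical}}

If $K$ is regular for no $\lambda$, put $\lambda^*=0$. Otherwise Lemma \ref{lem:K} shows that $K''$ is a Radon measure and that $K-\xi K'$ is nonnegative and locally bounded. For any $\lambda>0$, regularity is then equivalent to
\begin{equation}\label{eq:Kpp}
K''\geqslant-\frac{K-\xi K'}{\theta}.
\end{equation}
By the power series of $\theta$, the right side is continuous and nondecreasing in $\lambda$. It tends to zero, locally uniformly in $\xi$, as $\lambda\to\infty$. The set of $\lambda$ satisfying \eqref{eq:Kpp} is thus an initial interval that is closed in $(0,\infty)$. This defines $\lambda^*$.

$(a)$ If $\lambda^*=\infty$, letting $\lambda\to\infty$ in \eqref{eq:Kpp} gives $K''\geqslant0$. Conversely, a convex $K$ with $K(\xi)/\xi\to0$ is nonincreasing, so each term of \eqref{eq:ode} is nonnegative. If such a $K$ is also nondecreasing, it is constant. A positive concave function on $(0,\infty)$ is nondecreasing.

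$(b)$ By Lemma \ref{lem:K}, a regular $K$ is continuous, satisfies $K'(\xi-)\leqslant K'(\xi+)$, and has a finite limit at infinity.

$(c)$ For $\lambda=\rho$, the left side of \eqref{eq:ode} equals $K_1>0$. For $\lambda>\rho$, the inequality $K(\xi)\geqslant K_2(1-e^{-\lambda\xi})$ of Lemma \ref{lem:K}$(b)$ fails for large $\xi$. \qed

\section{The regularity condition for a two-step cost}
\label{sec:step}

The two-step cost of \citet{XYZ} is never regular. Suppose that the supplier keeps the fee $K_1$ up to $Q$ and charges $K_2$ only from some $Q'>Q$ on, with any schedule in between. The next proposition gives the exact length of transition needed to guarantee a reorder point.

\begin{proposition}\label{prop:ramp}
Let $0<K_1<K_2$ and $0<Q<Q'$. There is a $\lambda$-regular setup cost equal to $K_1$ on $(0,Q]$ and to $K_2$ on $[Q',\infty)$ if and only if
\begin{equation}\label{eq:ramp}
\frac{\theta(Q'-Q)}{\theta(Q')}\geqslant1-\frac{K_1}{K_2}.
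\end{equation}
It can then be chosen nondecreasing. Some finite $Q'$ satisfies \eqref{eq:ramp} if and only if $K_2(1-e^{-\lambda Q})<K_1$.
\end{proposition}

\begin{proof}
For $z>0$ let $\ell_z(\xi)=K_2\big(1-\theta(z-\xi)/\theta(z)\big)$. This is the only function of the form $a\xi+b(1-e^{-\lambda\xi})$ with value $K_2$ and slope zero at $z$. If $K$ is as in the statement, Lemma \ref{lem:K}$(c)$ shows that $\ell_z$ is a support for every $z>Q'$. Hence $\ell_z(Q)\leqslant K_1$, and letting $z\downarrow Q'$ gives \eqref{eq:ramp}.

Conversely, \eqref{eq:ramp} says that $\ell_{Q'}(Q)\leqslant K_1$, while $\ell_Q(Q)=K_2$. Choose $z\in(Q,Q']$ with $\ell_z(Q)=K_1$. Let $K$ equal $K_1$ on $(0,Q]$, $\ell_z$ on $[Q,z]$, and $K_2$ on $[z,\infty)$. This function is continuous and nondecreasing, and it satisfies \eqref{eq:ode} on each piece. Its derivative jumps upward at $Q$ and is continuous at $z$. So it is $\lambda$-regular.

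Finally, $(e^{-\lambda z}\theta(z))'=ze^{-\lambda z}>0$ for $z>0$. The left side of \eqref{eq:ramp} is therefore less than $e^{-\lambda Q}$, and it tends to $e^{-\lambda Q}$ as $Q'\to\infty$.
\end{proof}

\begin{example}
Take the data used by \citet{XYZ}: $\mu=0.2$, $\sigma=0.6$, $\beta=0.01$, $K_1=4$ and $K_2=7$. Then $\lambda\approx0.0479$. For $Q=4$, the smallest $Q'$ satisfying \eqref{eq:ramp} is about $12.4$. For $Q\geqslant\lambda^{-1}\log(7/3)\approx17.7$, no transition of finite length is gradual enough.
\end{example}

\section{Concluding remarks}
\label{sec:conclusion}

Under Assumption \ref{ass:K}, a reorder point exists for every $g\in\mathcal{G}$ exactly when the discounted setup cost of a repeated order is convex in its discounted quantity. The same condition decides whether the best $(s,S)$ pair is always unique.

The negative statements assert the existence of unfavorable holding costs. An irregular $K$ may still admit an optimal generalized policy for a particular $g$, and we have not determined the criterion for smaller classes such as piecewise linear costs. The assumption $\inf K>0$ excludes free shipping for large orders. It is used in Section \ref{sec:nec} to make large order quantities optimal, and we make no claim without it.

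\section{Appendix}

\subsection{Proof of Lemma \ref{lem:u}}

$(a)$ Since $u_0$ grows at least linearly at $-\infty$ and $K$ is sublinear, $A(s,0)>0$ for very negative $s$. Now suppose $A(s,S)\geqslant\delta$. Then $u_0(s)>u_0(S)$, so $s$ lies to the left of a fixed minimizer of $u_0$. Put $P(s)=u_0(s)+|u_0'(s)|$, which is polynomially bounded. Convexity and nonnegativity of $u_0$ give
\[
\underline K\leqslant u_0(s)-u_0(S)\leqslant P(s)\min\{S-s,1\}.
\]
Since $1-e^{-\lambda\xi}\geqslant(1-e^{-\lambda})\min\{\xi,1\}$, we get $\delta(1-e^{-\lambda})\leqslant e^{\lambda s}P(s)$. This bounds $s$ from below. Then $u_0(S)<u_0(s)$ bounds $S$ from above, and $S-s\geqslant\underline K/P(s)$ is bounded away from zero. As $A$ is upper semicontinuous, $\{A\geqslant\delta\}$ is compact and $A^*$ is attained. Inequality \eqref{eq:uM} is a rearrangement of $A(x,y)\leqslant A^*$.

$(b)$ Let $(s,S)$ be a best pair. By \eqref{eq:uM}, the function $u(x)-u(x+S-s)$ is maximal at $x=s$. So $u'(s)=u'(S)$, and $u''$ has a zero $x^*\in(s,S)$. We have $u'+\lambda u=G$, and $G'$ is locally Lipschitz. Hence $u''+\lambda u'=G'$, and $e^{\lambda x}u''(x)$ is locally Lipschitz with derivative $e^{\lambda x}G''(x)\geqslant0$ almost everywhere.

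It remains to show that $u''$ has only one zero. If it had two, $z_1<z_2$, then $G'(z_1)=G'(z_2)$. By \eqref{eq:G} and the monotonicity of $h'$, this gives $h'(z_1+z)=h'(z_2+z)$ for almost all $z>0$. So $h'$ is constant on $(z_1,\infty)$. Then $G''=u''=0$ there, and $u$ is concave on $\mathbb{R}$. This is impossible, because $u(s)>u(S)$ and $u(x)\to\infty$ as $x\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:K}}

$(a)$ Since $q$ is a smooth diffeomorphism, $K$ is locally a difference of convex functions exactly when $\Phi$ is. In that case, using $\theta'-\lambda\theta=\xi$, we find
\[
\Phi'(q(\xi))=\frac{\theta'K'-K}{\lambda\theta},\qquad\big(\Phi'\circ q\big)'=\frac{\theta'}{\lambda\theta^2}\big(\theta K''+K-\xi K'\big),
\]
the second identity being one of measures. This proves $(a)$.

$(b)$ We have $\Phi(q(\xi))/q(\xi)=K(\xi)/\xi\to0$. The positive convex function $\Phi$ is therefore nonincreasing, and so is $K(\xi)/\xi$. It follows that $K(\infty)=\inf\Phi<\infty$, and $\Phi\geqslant K(\infty)$ is the stated inequality.

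$(c)$ The function $\ell$ is a support of $K$ at $\xi$ exactly when the line with slope $a$ and intercept $b$ supports $\Phi$ at $q(\xi)$. Write $K(\eta)=(1-e^{-\lambda\eta})\Phi(q(\eta))$ and $\ell(\eta)=(1-e^{-\lambda\eta})(aq(\eta)+b)$. As $a$ increases through the subdifferential of $\Phi$ at $q(\xi)$, the slope $\ell'(\xi)$ increases from $K'(\xi-)$ to $K'(\xi+)$. Since $a\leqslant0$, we have $b=\Phi(q(\xi))-aq(\xi)>0$. For $\xi^*<\xi$, monotonicity of subgradients gives $a\geqslant a^*$. Then $aq(\xi^*)+b\leqslant\Phi(q(\xi^*))=a^*q(\xi^*)+b^*$ gives $b\leqslant b^*$. \qed

\end{document}
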